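# Sharp Limits of Convex Loss Models for Finite Buffers with Nonnegative Arrivals

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how small a loss probability can be guaranteed in a slotted fluid buffer from limited statistics of stationary, nonnegative arrivals. For arrivals with bounded spectral density, we prove a closed-form upper bound that is convex in the service rate. At every load below one, it is within a factor of 7 of the worst case over uncorrelated arrivals once the buffer is large. In heavy traffic with large buffers, we find the exact asymptotics of the worst case. They are attained by traffic in which every three slots have the same joint law as in any given uniformly ergodic Markov source with finite variance and positive asymptotic variance. Fourth-order statistics are the first to help. For such sources with all moments finite, we determine the worst case at every order $k\ge4$ in the diffusion limit with a sufficiently large service margin, up to factors polynomial in $k$.**

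***Keywords*: Convex optimization, finite buffers, worst-case loss, limited independence.**

## I. Introduction

Service rate allocation needs a loss model that is tractable and uses only measurable features of the traffic. Ghamkhari and Mohsenian-Rad [1] build a convex model from the mean and autocovariance. They start from the Gaussian approximation of Kim and Shroff [2], apply it to *general* arrivals, and treat it as an upper bound in their accuracy analysis. We determine how good such a bound can be, and how much is gained by measuring more statistics.

Li and Hwang [3] argued that the power spectrum largely governs queueing performance. Hajek and He [4] showed that inputs with equal mean and autocorrelation can nevertheless behave very differently. For a buffer of size $L$ with uncorrelated arrivals, inequalities of Rademacher–Menshov type [5] lead to a loss bound of order $(\ln L)^2/L$. Narayanan [6] showed that the underlying logarithm occurs for pairwise and three-wise independent random walks, whereas four-wise independence removes it. For a single sum, independence of order $\ln(1/\varepsilon)$ is sufficient [7] and necessary [8], up to constants, for a Hoeffding bound at level $\varepsilon$.

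We show that for *nonnegative* arrivals, $\ln L$ can be replaced by a logarithm that depends only on the load, and we find the sharp constant. Our examples reproduce the joint laws of a dependent source exactly, up to any prescribed order. To our knowledge, matching bounds of this kind were not previously known.

## II. Example Robust Allocation Problems

Let $A_t\ge0$ be stationary arrivals with mean $\lambda>0$, variance $\sigma^2$ and autocovariance $\rho(l)$. With service rate $\mu$, the backlog satisfies $Q_0=0$ and

$$Q_t=\min\{L,(Q_{t-1}+A_t-\mu)^+\}.\tag{1}$$

Work above $L$ is lost. Let $\ell(\mu)$ be the long-run expected loss per slot. The loss probability is $q(\mu)=\ell(\mu)/\lambda$. We write $\delta=\mu-\lambda$.

A *Markov source* is a process $\phi(M_t)\ge0$ with finite variance and $s^2\triangleq\sum_{l\in\mathbb Z}\rho(l)>0$. Here $M$ is a stationary Markov chain on a standard Borel space that is uniformly ergodic: its law converges to equilibrium in total variation, uniformly in the initial state. Examples include nonconstant i.i.d. arrivals of finite variance and Poisson arrivals modulated by a finite irreducible aperiodic chain.

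Fix a Markov source and an integer $W\ge1$. Let $\mathcal C_k$ consist of the stationary ergodic processes that have the same joint law as the source on any $k$ windows of $W$ slots, however far apart. The best guarantee available from these statistics is

$$q_k(\mu)=\sup_{A\in\mathcal C_k}q(\mu).\tag{2}$$

True loss is convex in $\mu$ [9], so $q_k$ is convex as well.

### A. Case 1: Guaranteed Profit

Suppose a unit of served work earns $R>0$ and a unit of capacity costs $C>0$. Maximizing the guaranteed profit without overload amounts to

$$\underset{\mu\ge\lambda}{\textbf{Minimize}}\quad R\lambda q_k(\mu)+C(\mu-\lambda).\tag{3}$$

### B. Case 2: Guaranteed Loss

Given a loss target $\varepsilon$, the operator instead solves

$$\underset{\mu\ge\lambda}{\textbf{Minimize}}\quad\mu\qquad\text{subject to}\quad q_k(\mu)\le\varepsilon.\tag{4}$$

## III. Worst-Case Loss Probability Models

For $\mu\ge\lambda$, the formula used in [1], [2] is

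$$q_I(\mu)=\alpha(\mu)e^{-\frac12\min_n m_n(\mu)},\qquad m_n(\mu)=\frac{(L+n\delta)^2}{\operatorname{Var}(A_1+\dots+A_n)},\tag{5}$$

where $\alpha(\mu)\le\sigma/(\lambda\sqrt{2\pi})$.

Suppose the spectral density is at most $S>0$, meaning that $\operatorname{Var}(\sum c_tA_t)\le S\sum|c_t|^2$ for all finite sums. If $\rho$ is summable, one may take $S=\sum_l|\rho(l)|$, which equals $s^2$ when $\rho\ge0$. For $\mu>\lambda$, define

$$\Lambda=\ln\frac{\mu}{\mu-\lambda},\qquad g(\mu)=\frac{S\,(\Lambda+2)(\Lambda+3)}{2\pi^2\lambda L}.\tag{6}$$

Since $\Lambda$ is positive, decreasing and strictly convex in $\mu$, so is $g$. Its derivative increases from $-\infty$ to $0$. Let $\mu_0$ solve $g'(\mu_0)=-1/\lambda$. Borrowing the tangent construction of [1], we set

$$\bar q(\mu)=\begin{cases}g(\mu)&\mu\ge\mu_0,\\ g(\mu_0)+(\mu_0-\mu)/\lambda&0\le\mu<\mu_0.\end{cases}\tag{7}$$

**Theorem 1:** The function $\bar q$ is convex. Every stationary nonnegative arrival process with mean $\lambda$ and spectral density at most $S$ satisfies $q(\mu)\le\bar q(\mu)$ for all $L>0$ and $\mu\ge0$.

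Appendix A contains the proof. Nonnegativity is essential: without it, the loss at a fixed load can be as large as a constant times $(\ln L)^2/L$, as shown at the end of Appendix B.

The next theorem shows how little (7) can be improved. The processes in our lower bounds may depend on $L$ and $\mu$.

**Theorem 2:**

(a) Fix $\mu>\lambda>0$ and $\sigma>0$. There are stationary, ergodic, nonnegative, uncorrelated arrival processes with mean $\lambda$ and variance $\sigma^2$, one for each large $L$, such that

$$\liminf_{L\to\infty}\frac{2\pi^2\lambda L}{\sigma^2}\,q(\mu)\ge\max\left\{\frac{\pi^2}{2},\,(\Lambda-1)^2\right\}.\tag{8}$$

(b) Fix a Markov source, $W$, and $k\in\{2,3\}$. Let $\delta\ge0$ and $\Delta\triangleq\max\{\delta,1/L\}\to0$. Then

$$q_k(\mu)\sim\frac{s^2\ln^2(1/\Delta)}{2\pi^2\lambda L}.\tag{9}$$

The same asymptotics hold for the supremum over all stationary nonnegative processes with the source's mean and autocovariance. They also hold for $\bar q$ when $S=s^2$.

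Appendix B contains the proof. The ratio of $(\Lambda+2)(\Lambda+3)$ to the right side of (8) peaks at $\Lambda=1+\pi/\sqrt2$, where it is below $6.6$. It tends to $12/\pi^2<1.22$ in light traffic and to $1$ in heavy traffic.

By (9), knowing every third-order joint law is asymptotically worth no more than knowing $\lambda$ and $\rho$. To describe higher orders, define the following convex function of $m$:

$$\Psi_d(m)=\max_{0<r\le1}\;r^d\exp\left(-\frac{mr}{1+r}\right).\tag{10}$$

**Theorem 3:** Fix a Markov source with all moments finite, $W$, an order $k\ge4$, and $m\ge12$. Put $d=\lfloor k/2\rfloor$, $D=\min\{d,m\}$ and $\delta=ms^2/(4L)$. For absolute constants $c_1,c_2>0$,

$$c_1D^{-3/2}\Psi_d(m)\le\liminf_{L\to\infty}\frac{\lambda q_k(\mu)}{\delta}\le\limsup_{L\to\infty}\frac{\lambda q_k(\mu)}{\delta}\le c_2D^{7/2}\Psi_d(m).\tag{11}$$

Moreover, $\Psi_d(m)=e^{-m/2}$ if $d\ge m/4$, and otherwise

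$$\Psi_d(m)\ge\exp\left(-\frac m2+\frac m3\Big(1-\frac{4d}{m}\Big)^{3/2}\right).\tag{12}$$

Appendix C contains the proof. In this scaling $\min_nm_n(\mu)\to m$, because the variance in (5) is asymptotic to $s^2n$. Thus $\Psi_d$ takes the place of the exponential factor in (5). If $m\to\infty$ after $L\to\infty$, the least order that guarantees the exponent $m/2$ is $k\sim m/2$.

## IV. Case Studies

Consider Case 1 with $k\in\{2,3\}$ and $L\to\infty$. By (9), comparison with $\mu=\lambda$ shows that a minimizer of (3) has $\delta=O(\ln^2L/L)$. Hence $\ln(1/\Delta)\sim\ln L$, and the optimal value is asymptotic to

$$\frac{Rs^2\ln^2L}{2\pi^2L}.$$

For $k=4$ and a source with all moments finite, Theorem 3 with $m=12$ gives a value of $O(1/L)$. The fourth order therefore saves a factor of order at least $\ln^2L$, while the third saves nothing asymptotically.

For Case 2, take i.i.d. Poisson arrivals and raise $\delta$ from $0$ to $L^{-1/2}$. Since $m_n\ge4\delta L/\lambda$, formula (5) then predicts a loss of $e^{-\Omega(\sqrt L)}$. Yet (9) shows that $q_3$ falls only by a factor tending to $4$. So (5) is not an upper bound for general arrivals, even three-wise independent Poisson arrivals, and using it in (4) can miss the target by a factor $e^{\Omega(\sqrt L)}$.

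In contrast, (7) is valid at every buffer size. It guarantees $q\le1.16\,S/(\lambda L)$ at 90% load and $q\le2.55\,S/(\lambda L)$ at 99% load.

## V. Conclusions

We gave a closed-form convex loss guarantee for nonnegative traffic with bounded spectral density, and examples showing that its heavy-traffic constant is optimal. For Markov sources, the obstruction survives exact knowledge of third-order statistics. The exact constant at a fixed load and the exact power of $D$ in (11) remain open.

## Appendix A: Proof of Theorem 1

Convexity follows from the construction. We prove the bound in four steps. Write $A(I)=\sum_{i\in I}A_i$.

*Step 1:* We recall the sample-path formula for the loss in slots $1,\dots,t$:

$$\mathcal L(t)=\max_{\mathcal I}\sum_{I\in\mathcal I}\big(A(I)-\mu|I|-L\big).\tag{13}$$

Here $\mathcal I$ ranges over families of disjoint subintervals of $[1,t]$. Indeed, during $I$ at most $\mu|I|$ is served and at most $L$ is stored, which gives "$\ge$". For equality, take each maximal interval with $Q_i>0$ that contains a loss, and end it at its last loss.

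By superadditivity, $\ell=\lim E\mathcal L(t)/t$ exists. Also, (13) gives

$$\ell(\mu)\le\ell(\mu')+\mu'-\mu\qquad(\mu'\ge\mu).\tag{14}$$

It therefore suffices to prove $q\le g$ for $\mu>\lambda$.

*Step 2:* Put

$$b=\frac{L}{\Lambda+3},\quad a=be^{-\Lambda},\quad N=\Big\lceil\frac{2b}{\mu}\Big\rceil,\quad w(\omega)=a+\pi b\,|\sin(\omega/2)|.$$

The weight $|\sin(\omega/2)|$ corresponds to the square-root factorization of partial sums; see [10]. For a finite set $V\subset\mathbb Z$, let $\widehat{1_V}(\omega)=\sum_{j\in V}e^{ij\omega}$. The expansion $\pi|\sin(\omega/2)|=4\sum_{l\ge1}(1-\cos l\omega)/(4l^2-1)$ gives

$$F(V)\triangleq\frac1{2\pi}\int_{-\pi}^{\pi}w\,|\widehat{1_V}|^2=a|V|+4b\sum_{l\ge1}\frac{|V\setminus(V+l)|}{4l^2-1}.$$

Hence $F(V\cup V')\le F(V)+F(V')$. For an interval of $n$ points,

$$F(V)=an+b\sum_{i=1}^n\frac2{2i-1}\le an+b(2+\ln n).\tag{15}$$

*Step 3:* Divide time into blocks of $N$ slots, with any of the $N$ offsets. Let $Y_j$ be the total of block $j$ minus $N\lambda$ if that block meets $[1,t]$, and $0$ otherwise. Let $V$ index the blocks that meet a member of $\mathcal I$. Nonnegativity, Parseval's identity and $xy\le wx^2+y^2/(4w)$ give

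$$\sum_{I\in\mathcal I}A(I)\le N\lambda|V|+\sum_{j\in V}Y_j\le N\lambda|V|+F(V)+\frac1{8\pi}\int_{-\pi}^{\pi}\frac{|\widehat Y|^2}{w}.\tag{16}$$

Averaged over the offsets, $I$ meets $x=(|I|+N-1)/N$ blocks. By subadditivity, (15) and Jensen's inequality, its average contribution to $N\lambda|V|+F(V)$ is at most

$$\begin{aligned}(N\lambda+a)x+b(2+\ln x)&\le N\mu x+b(2+\ln x-e^{-\Lambda}x)\\&\le\mu|I|+(N-1)\mu+b(\Lambda+1)\\&\le\mu|I|+L.\end{aligned}$$

These lines use $N\delta\ge2a$, then $\ln x-e^{-\Lambda}x\le\Lambda-1$, then $(N-1)\mu\le2b$. By (13), $\mathcal L(t)$ is at most the average of the last term in (16).

*Step 4:* Let $S_N\le S$ be the best constant in the definition of $S$ for coefficients that are constant on blocks. Then $E|\widehat Y(\omega)|^2\le S_N(t+2N)$. Substituting $y=\tan(x/2)$ below, we obtain

$$\ell\le\frac{S_N}{2\pi^2b}\int_0^{\pi/2}\frac{dx}{e^{-\Lambda}/\pi+\sin x}\le\frac{S_N}{2\pi^2b}\int_0^1\frac{2\,dy}{e^{-\Lambda}/\pi+2y}=\frac{S_N\ln(1+2\pi e^\Lambda)}{2\pi^2b}.$$

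Since $1+2\pi<e^2$, it follows that

$$\ell\le\frac{S_N(\Lambda+2)(\Lambda+3)}{2\pi^2L}\le\lambda g(\mu).\qquad\blacksquare\tag{17}$$

## Appendix B: Proof of Theorem 2

We use three standard properties of Markov sources. The autocovariance is summable. The normalized sums $(A([1,n])-n\lambda)/(s\sqrt n)$ converge in law to a standard normal variable $G$. If all moments of the source are finite, all moments of these sums converge as well.

To see this, note that powers of the transition operator decay geometrically on mean-zero $L^p$ functions for $1<p<\infty$, by interpolation between $L^1$ and $L^\infty$. So for a source in $L^p$, the centered sums differ by an $L^p$-bounded term from a martingale with stationary ergodic increments. The martingale central limit theorem and Burkholder's inequality then apply.

The first lemma builds bounded white noise that is costly for a buffer. The second embeds such noise in a source without changing its statistics.

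**Lemma 1:** Let $0<\kappa<1$ and $H>\sqrt{2/\kappa}$. There is a stationary mixing sequence $(Z_j,u_j)$ with $|Z_j|\le H$ and $u_j\in\{0,1\}$ such that $Z$ has the joint moments of i.i.d. standard normals through order three, and

$$Eu_0=\frac1{\kappa H^2},\qquad P(u_{-1}=0,u_0=1)\le\frac1{H^2},\qquad E[u_0Z_0]\ge\frac{\sqrt2}{\pi H}\ln\frac\pi\kappa.$$

*Proof:* Let $p=2/(\kappa H^2)<1$ and $\beta=(1-\kappa)/(1+\kappa)$, and take $\epsilon>0$ small. Define a stationary Markov chain $v_j$ on $\{-1,0,1\}$. From $\pm1$, it moves to $0$ with probability $\epsilon$ and to $\mp1$ with probability $(1-\beta-\epsilon)/2$. From $0$, it moves to each of $\pm1$ with probability $\epsilon p/(2-2p)$. Otherwise it stays put.

Then $P(v_0\ne0)=p$ and $E[v_1|v_0]=\beta v_0$. So $v$ has spectral density $p\kappa/h^2$, where

$$h(\omega)^2=\kappa^2\cos^2\frac\omega2+\sin^2\frac\omega2=\frac{1+\kappa^2}2-\frac{1-\kappa^2}2\cos\omega.$$

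The binomial series for the positive square root shows that the Fourier coefficients $h_l$ are nonpositive for $l\ne0$. Therefore

$$\sum_l|h_l|=2h_0-h(0)\le\sqrt{2(1+\kappa^2)}-\kappa\le\sqrt2.$$

Set $Z_j=(p\kappa)^{-1/2}\sum_lh_lv_{j-l}$ and $u_j=1\{v_j=1\}$. Then $|Z_j|\le H$, and $Z$ has spectral density $1$. Its odd moments vanish because $v$ and $-v$ have the same law.

We have $Eu_0=p/2$. Also, $P(u_{-1}=0,u_0=1)=p(1-\beta+\epsilon)/4\le p\kappa/2$ for small $\epsilon$, since $1-\beta<2\kappa$. Finally, $u_0=(v_0^2+v_0)/2$, so symmetry gives

$$E[u_0Z_0]=\frac{\sqrt{p\kappa}}{4\pi}\int_{-\pi}^\pi\frac{d\omega}{h(\omega)}\ge\frac{\sqrt{p\kappa}}\pi\int_0^{\pi/2}\frac{dx}{\sqrt{\kappa^2+x^2}}\ge\frac{\sqrt2}{\pi H}\ln\frac\pi\kappa.\qquad\blacksquare$$

Our constructions use stationary mixing sequences of blocks of $N$ slots. An independent uniform shift of the origin makes them stationary and ergodic, and leaves $\ell$ unchanged. We leave this shift implicit and write $T_j$ for the total arrivals in block $j$.

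**Lemma 2:** Fix a Markov source, $W$, $k\ge2$ and $\eta\in(0,1)$. There are an integer $n$ and constants $c>0$ and $\tilde s\ge(1-\eta)s$ such that the following holds for every sufficiently large multiple $N$ of $n$. Let $(Z_j,u_j)$ be stationary and mixing with $|Z_j|\le c\sqrt N$, and let $Z$ have the joint moments of i.i.d. standard normals through order $k$. Then some process in $\mathcal C_k$ has block totals that are jointly stationary with $(Z,u)$ and satisfy

$$E[T_j\mid Z,u]=N\lambda+\tilde s\sqrt N\,Z_j.\tag{18}$$

*Proof:* We proceed in three steps.

*Step 1: Independent labels.* Divide the source into frames of $n>W$ slots. Call the states in the last $W$ slots of all frames the *skeleton*. Given the skeleton, the frames are independent, and each depends only on its own skeleton piece and the preceding one.

Let $X_i$ be the total of frame $i$, centered and divided by $s\sqrt n$. Let $F_i$ be its conditional distribution function given the skeleton. Draw $\xi_i$ uniformly from $[F_i(X_i-),F_i(X_i)]$, using independent randomness. The $\xi_i$ are then i.i.d. uniform and independent of the skeleton.

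Deleting $\lfloor n^{1/4}\rfloor$ slots at each end of the frame changes $X_i$ by $o(1)$ in $L^1$. By uniform ergodicity, the remaining path is asymptotically independent, in total variation, of the two skeleton pieces. Hence $F_i$ converges uniformly, in probability, to the normal distribution function $\Phi$. It follows that $(X_i,\xi_i)$ converges in law to $(G,\Phi(G))$.

Give frame $i$ the *label* $\lceil K\xi_i\rceil\in\{1,\dots,K\}$. Let $\psi(a)$ be the mean of $X_i$ given label $a$, so that $\sum_a\psi(a)=0$. Since $EX_i^2$ is bounded, $\psi(a)\to E[G\mid\lceil K\Phi(G)\rceil=a]$. We can therefore fix $K$, and then $n$, so that

$$\|\psi\|^2\triangleq\frac1K\sum_a\psi(a)^2\ge1-\eta.$$

Now replace the labels by any $k$-wise independent uniform sequence that is independent of the skeleton. Redraw the frames independently, each from its original law given the skeleton and its label. The skeleton together with any $k$ frames keeps its law. A window of $W$ slots meets the non-skeleton part of at most one frame, so any $k$ windows also keep their law. Given the new labels, a frame labeled $a$ has mean total $n\lambda+s\sqrt n\,\psi(a)$.

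*Step 2: Label counts.* A block contains $J=N/n$ frames. Let $\Sigma\succ0$ be the covariance matrix of the indicators of labels $1,\dots,K-1$ under the uniform law. Put $\theta=\sqrt{1-\eta}$ and $\gamma_a=\psi(a)/(K\|\psi\|)$, and let $\gamma=(\gamma_a)_{a<K}$. By Cauchy–Schwarz, $\gamma\gamma^{\mathsf T}\preceq\Sigma$. Hence $\Sigma'=\Sigma-\theta^2\gamma\gamma^{\mathsf T}\succ0$.

We prescribe the counts of the first $K-1$ labels in block $j$, coordinatewise, as

$$\Big\lfloor\frac JK\mathbf 1+\sqrt J\,(\theta\gamma Z_j+\zeta_j)+U_j\Big\rfloor.\tag{19}$$

The sequences $(\zeta_j)$ and $(U_j)$ are i.i.d. and independent of each other and of everything else. The coordinates of $U_j$ are independent copies of $U$, the sum of $k$ independent uniforms on $[0,1]$ minus $(k-1)/2$. The law of $\zeta_j$ is chosen below.

This is dithered rounding [11]. For fixed $y$, the variable $\lfloor y+U\rfloor$ has the same first $k$ moments as $y+U'$, where $U'$ is a sum of $k+1$ independent uniforms on $[-\frac12,\frac12]$. Indeed, $P(\lfloor y+U\rfloor=i)=f(i)$, where $f$ is the density of $y+U'$. The Fourier transform of $f$ has zeros of order $k+1$ at the nonzero multiples of $2\pi$. Poisson summation applied to $x^lf(x)$, $l\le k$, proves the claim.

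Cumulants add over independent summands. So the counts (19) have the joint moments of independent multinomial counts through order $k$, provided that $\zeta_j$ has the following cumulants through order $k$: those of the centered multinomial divided by $\sqrt J$, minus those of $\theta\gamma G$, minus those of a vector of independent copies of $U'/\sqrt J$. The required mean is zero. As $J\to\infty$, the required moments converge to those of $\mathcal N(0,\Sigma')$.

This Gaussian moment vector lies in the interior of the convex hull of $\{(x^\nu)_{1\le|\nu|\le k}:x\in\mathbb R^{K-1}\}$. Otherwise, a separating hyperplane would give a nonzero nonnegative polynomial with nonpositive Gaussian mean. It is therefore interior to the hull of finitely many such points. For all large $J$, a suitable $\zeta_j$ thus exists on a fixed finite set.

For small $c$ and large $J$, each count in (19) is within $J/K^2$ of $J/K$. Assigning the remaining frames to label $K$ then makes all $K$ counts nonnegative.

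*Step 3: Arrangement.* Arrange the labels in uniformly random order, independently in each block. Given the counts, the probability that $k$ specified frames carry specified labels is a polynomial of degree at most $k$ in the counts, built from falling factorials. Its expectation equals its value under independent multinomial counts, namely $K^{-k}$. So the labels are $k$-wise independent and uniform.

Given $(Z,u)$, label $a$ has mean count $J/K+\sqrt J\,\theta\gamma_aZ_j$. This includes $a=K$, because $\sum_a\gamma_a=0$. Hence (18) holds with $\tilde s=s\theta\|\psi\|\ge(1-\eta)s$. The block sequence is a stationary function of independent mixing processes, so it is mixing. ∎

*A common lower bound.* Suppose (18) holds for the pair in Lemma 1 with $H=c\sqrt N$. In (13), choose the maximal runs of blocks with $u_j=1$. This gives

$$N\ell\ge E[u_0(T_0-N\mu)]-L\,P(u_{-1}=0,u_0=1).\tag{20}$$

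By Lemma 1,

$$\ell\ge\frac{\Gamma}{cN}-\frac{L}{(cN)^2},\qquad\Gamma\triangleq\frac{\sqrt2\,\tilde s}{\pi}\ln\frac\pi\kappa-\frac{\delta}{c\kappa}.$$

If $\Gamma>0$, $cN\sim2L/\Gamma$ and $\kappa c^2N>2$, we conclude that

$$\ell\ge(1-o(1))\,\frac{\Gamma^2}{4L}.\tag{21}$$

*Proof of (a).* First use the two-point law of Scarf [12]. Take i.i.d. arrivals equal to $\lambda+2L$ with probability $\sigma^2/(\sigma^2+4L^2)$, and to $\lambda-\sigma^2/(2L)$ otherwise. Each large arrival loses at least $L-\delta$, so $\liminf L\ell\ge\sigma^2/4$. This gives the first term in (8), which is the larger one when $\Lambda\le3$.

For $\Lambda>3$, take $\tilde s=\sigma$, $c=\lambda/\sigma$ and $\kappa=\pi\delta/(\sqrt2\lambda)<1$. Define $T_j=N\lambda+\sigma\sqrt NZ_j\ge0$. Independently in each block, spread $T_j$ evenly with probability $N\lambda^2/(N\lambda^2+\sigma^2)$, and otherwise put all of it in one uniformly chosen slot.

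Every slot has mean $\lambda$, and any two distinct slots have product mean $\lambda^2$. The arrivals are therefore uncorrelated, with variance $\operatorname{Var}(T_j)/N=\sigma^2$. Since $\lambda/\delta=e^\Lambda-1$,

$$\Gamma=\frac{\sqrt2\,\sigma}\pi\Big(\ln\frac{\sqrt2\lambda}\delta-1\Big)\ge\frac{\sqrt2\,\sigma}\pi(\Lambda-1).$$

Here $\kappa$ is fixed and $N\to\infty$, so (21) applies and gives (8).

*Proof of (b).* Apply Lemma 2 with $k=3$, and take $\kappa=\Delta\ln^2(1/\Delta)$. Then $\delta/\kappa\to0$ and $\Gamma\sim(\sqrt2\,\tilde s/\pi)\ln(1/\Delta)$. Choose a multiple $N$ of $n$ with $cN\sim2L/\Gamma$. Since $L\Delta\ge1$, both $N$ and $\kappa N$ tend to infinity. Now (21), followed by $\eta\to0$, gives the lower bound in (9) for $q_3\le q_2$.

For the upper bound, take any stationary nonnegative process with the source's mean and autocovariance. Apply (17) at $\mu'=\lambda+\Delta$. There, $\Lambda\sim\ln(1/\Delta)$ and the block length $N$ of Appendix A tends to infinity. Bounding the norm of the block covariance matrix by its absolute row sum gives

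$$S_N\le\frac{\operatorname{Var}A([1,N])}{N}+2\sum_{l\ge1}|\rho(l)|\min\{1,l/N\}\longrightarrow s^2.$$

By (14), passing from $\mu'$ to $\mu$ adds at most $1/L$ to $\ell$, which is negligible. Likewise, $\bar q(\mu)\le g(\mu')+1/(\lambda L)$, which with Theorem 1 proves the last assertion. ∎

*Remark:* If negative arrivals are allowed, take $A_j=\lambda+\sigma Z_j$ and $\kappa=1/L$. Then (20) with $N=1$ gives $\ell\ge\sqrt2\sigma\ln L/(\pi H)-(1+\delta)L/H^2$. At a fixed load, the best $H$ makes this of order $(\ln L)^2/L$.

## Appendix C: Proof of Theorem 3

Put $x=\sqrt m$. Let $\mathrm{He}_j$ be the monic Hermite polynomials, so that $E\,\mathrm{He}_j(G)^2=j!$. The use of the classical moment problem for limited independence follows [13]. Step 3 uses dyadic chaining, as in [6].

*Step 1: Properties of $\Psi$.* Allow a real index $t>0$ in (10). For $t\ge m/4$ the maximizer is $r=1$, which gives $\Psi_t(m)=e^{-m/2}$. For $t\le m/4$, the maximizer $r_t$ solves $mr/(1+r)^2=t$. With $z_t=(x+\sqrt{x^2-4t})/2$, we have

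$$r_t=\frac t{z_t^2}\ge\frac tm,\qquad\frac{mr_t}{1+r_t}\le2t,\qquad\ln\Psi_t(m)=\int_0^t\ln r_y\,dy.\tag{22}$$

The last identity follows from $\partial_t\ln\Psi_t=\ln r_t$ and $\Psi_{0+}=1$. Also,

$$\ln\frac1{r_t}\ge2\,\frac{1-r_t}{1+r_t}=2\sqrt{1-4t/m}.$$

Integrating over $[d,m/4]$ proves (12).

*Step 2: One window.* This step applies to any $x\ge2\sqrt d$. The recurrence $\mathrm{He}_{j+1}(x)=x\,\mathrm{He}_j(x)-j\,\mathrm{He}_{j-1}(x)$ and the identity $z_j=x-j/z_j$ give, by induction, $\mathrm{He}_j(x)/\mathrm{He}_{j-1}(x)\ge z_{j-1}$ for $1\le j\le d$. Since $z_t$ decreases, (22) and Stirling's bound yield

$$\mathrm{He}_d(x)^2\ge\exp\int_0^d\ln z_t^2\,dt=\frac{(d/e)^d}{\Psi_d(x^2)}\ge\frac{d!}{e\sqrt d\,\Psi_d(x^2)}.$$

In particular, the zeros of $\mathrm{He}_d$, which are real and symmetric, lie in $(-2\sqrt d,2\sqrt d)$. So $\mathrm{He}_d(y)/\mathrm{He}_d(x)\ge(y/x)^d$ for $y\ge x$. Consequently, for all real $y$,

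$$(y-x)^+\le\frac{x}{2d}\,\frac{\mathrm{He}_d(y)^2}{\mathrm{He}_d(x)^2}.$$

All processes in $\mathcal C_k$ share the source's moments through order $2d$. Hence, uniformly over $\mathcal C_k$ as $|I|\to\infty$,

$$E\Big(\frac{A(I)-\lambda|I|}{s\sqrt{|I|}}-x\Big)^+\le(1+o(1))\frac{ex}{2\sqrt d}\,\Psi_d(x^2).\tag{23}$$

*Step 3: The upper bound.* Suppose first that $d\le m/4-1$. Set

$$\epsilon=\frac1{d+1},\quad\epsilon'=\frac\epsilon{50},\quad\tau=\frac{\epsilon'^2}{4e},\quad m'=(1-\epsilon)m\ge4d,\quad N=\frac L\delta=\frac{4L^2}{ms^2}.$$

Divide time into cells of $n_0=\lfloor\tau N\rfloor$ slots. Each interval $I$ in (13) consists of a possibly empty run of whole cells and at most two pieces that each lie inside a cell. We distribute the allowance $L+\delta|I|$ among these parts.

Split each piece into dyadic subintervals of its cell, at most two of each length. Give one of length $2^i$ the allowance $b_i=\epsilon'L(2^i/n_0)^{1/8}$. These allowances total at most $4\epsilon'L/(1-2^{-1/8})\le\epsilon L$.

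Keep the run whole if its length is at most $9N$. Otherwise, cut it along cell boundaries into windows with lengths in $[4N,9N]$. In either case, give a window of length $n$ the allowance $s\sqrt{m'n}=2\sqrt{(1-\epsilon)L\delta n}$. This is at most $(1-\epsilon)L+\delta n$, and it is at most $\delta n$ when $n\ge4N$. So the total allowance is respected.

The intervals in (13) are disjoint, so no part is used twice. Thus $\ell$ is at most the expected sum per slot, over all possible parts, of the positive excess of centered arrivals over the allowance.

There are at most $9N/n_0^2$ possible windows per slot. By (23) and $s\sqrt{m'N}\le2L$, they contribute at most

$$(27e+o(1))\,\delta\,\tau^{-2}d^{-1/2}\Psi_d(m').\tag{24}$$

Since $m-m'=m'/d$, inserting the maximizer for $m'$ in (10) and using (22) gives $\Psi_d(m')\le e^2\Psi_d(m)$. So (24) is at most an absolute constant times $\delta d^{7/2}\Psi_d(m)$.

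There are at most $2^{-i}$ dyadic intervals of length $2^i$ per slot. For these, use $(y-b)^+\le y^{2d}/b^{2d-1}$. Since $EG^{2d}<d^d$, the centered sum over $n$ slots has $2d$-th moment at most $(ds^2n)^d$ for all large $n$. The finitely many smaller lengths have $b_i$ of order $L^{3/4}$ and contribute $O(L^{-9/4})=o(\delta)$. The others contribute at most

$$\frac{\epsilon'L}{n_0}\Big(\frac{ds^2n_0}{\epsilon'^2L^2}\Big)^d\sum_{2^i\le n_0}\Big(\frac{2^i}{n_0}\Big)^{d-1-(2d-1)/8}\le(3+o(1))\frac{\epsilon'\delta}{\tau}\Big(\frac d{em}\Big)^d,$$

because the exponent in the sum is at least $5/8$. Taking $r=d/m$ in (10) shows that $(d/(em))^d\le\Psi_d(m)$. As $\epsilon'/\tau=O(d)$, the upper bound in (11) follows.

If $d>m/4-1$, apply this bound with $d'=\lfloor m/4\rfloor-1$, which satisfies $2\le d'\le D$. We have $\mathcal C_k\subset\mathcal C_{2d'}$, $r_{d'}\ge d'/m\ge1/8$ and $m/4-d'<2$. Hence $\Psi_{d'}(m)\le64\,\Psi_{m/4}(m)\le64\,\Psi_d(m)$, as required.

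*Step 4: The lower bound.* Suppose first that $d\le m/4$. We use the Gauss–Radau quadrature theorem [14, Ch. 1]: if $\mathrm{He}_d(y)\ne0$, there is a law with $d+1$ atoms that has the moments of $G$ through order $2d$ and has mass $1/K_d(y)$ at $y$, where

$$K_d(y)=\sum_{j=0}^d\frac{\mathrm{He}_j(y)^2}{j!}.$$

Take $y=x(1+1/d)$ and multiply by an independent random sign. The resulting bounded variable $Z$ matches $G$ through order $2d+1\ge k$, and $P(Z=y)\ge1/(2K_d(y))$.

For $0<r<1$, Mehler's formula gives

$$r^dK_d(y)\le\sum_{j\ge0}\frac{r^j\,\mathrm{He}_j(y)^2}{j!}=\frac{e^{y^2r/(1+r)}}{\sqrt{1-r^2}}.$$

Choose $r=r_d\,d/(d+1)$. From $y^2\le m(1+3/d)$ and (22), we obtain $K_d(y)\le e^7\sqrt{d+1}/\Psi_d(m)$.

Apply Lemma 2 to i.i.d. copies of $Z$, with $u\equiv0$ and $N\sim L/\delta$. Using single blocks in (13), and then Jensen's inequality, gives

$$N\ell\ge E(T_0-N\mu-L)^+\ge E(\tilde s\sqrt NZ-N\delta-L)^+.$$

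Here $s\sqrt N\sim2L/x$ and $N\delta\sim L$. Letting $L\to\infty$ and then $\eta\to0$, we find

$$\liminf_{L\to\infty}\frac{\lambda q_k(\mu)}\delta\ge\frac2xE(Z-x)^+\ge\frac1{dK_d(y)}\ge c_1d^{-3/2}\Psi_d(m).$$

If $d>m/4$, apply the single-block bound to the source itself. By the central limit theorem, the lower limit is at least $(2/x)E(G-x)^+$. Integrating over $[x+1/x,\,x+2/x]$ bounds this below by an absolute constant times $m^{-3/2}e^{-m/2}$. Since $D\ge m/4$ in this case, (11) follows. ∎
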